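# One Basket for All: A Three-Fund Theorem for Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on the number of holdings destroys two-fund separation: (1) each investor has her own best set of stocks; (2) stocks selected for one objective can be arbitrarily bad for another; (3) the sparse frontier is pieced together from many different sets. We prove that separation is restored by one more fund. In every market there is a single basket of at most $3s$ assets whose mean-variance frontier dominates every portfolio of $s$ assets. The result is exact and places no condition on the covariance matrix or the number of assets. It is also sharp: with fewer than $3s$ assets volatility may have to double, and with fewer than $2s$ the loss is unbounded. When investors care about $q$ linear exposures, the required size lies between $(2q-1)s$ and $(4q-1)s$. With unknown moments, one basket of $6s$ assets serves all mean-variance investors at the rate $s\log(ep/s)/T$.

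*Keywords*: High-dimensionality, Cardinality Constraint, Mutual Fund Separation, Post-Lasso, Factor Investing, Volumetric Spanner

*JEL Classifications*: C55, C58, C61, G11

## 1 Introduction

A manager who serves many clients would like to follow one short list of stocks and let each client choose her own weights on it. Without a limit on holdings, the clients' differences cause no difficulty, since two funds generate the whole mean-variance frontier (Merton, 1972). Once a portfolio may contain only $s$ of the $p$ available assets, the frontier becomes the envelope of $\binom ps$ hyperbolas. It need not be convex, and its efficient part can be disconnected (Chang et al., 2000). Clients then disagree about which stocks to hold. This paper asks how long a common list must be so that no client would prefer $s$ stocks of her own choosing.

The question comes from Seregina (2020). Her post-Lasso strategy selects stocks once, by a Lasso regression aimed at the maximum Sharpe Ratio. It then uses that selection for three allocations: global minimum-variance (GMV), Markowitz weight-constrained (MWC) and Markowitz risk-constrained (MRC). She gives a rate for MRC and leaves the other two open, because selection and allocation then have different objectives. The obstacle is real. Take two uncorrelated assets with means $1,0$ and variances $1,\varepsilon$. The maximum Sharpe Ratio portfolio holds only the first, so a GMV investor confined to this selection bears variance $1$ in place of $\varepsilon$.

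One might expect the common list to grow with the number of pieces of the sparse frontier. It does not. Table 1 gives the exact worst case over all markets.

| Size $k$ of the common basket | Volatility relative to $s$-asset portfolios with the same cost and mean |
|---|---|
| $k<2s$ | unbounded |
| $2s\le k<3s$ | factor $2$ |
| $k\ge 3s$ | no loss |

**Table 1:** *The price of a common basket (Theorem 1).*

Regression methods for sparse portfolios treat one objective at a time (Brodie et al., 2009; Ao et al., 2019; Uematsu and Tanaka, 2026). The spanning literature treats all investors together, but compares a subset of assets with the full market (Huberman and Kandel, 1987; Arvanitis et al., 2024). Spanning in that sense is a hypothesis to be tested. Our benchmark is the family of all sparse portfolios, and the conclusion holds in every market.

The closest mathematical results concern spanners of finite sets in $\mathbb R^q$. Hazan and Karnin (2016) showed that $O(q)$ of the vectors represent all the others with coefficients of Euclidean norm at most one. Bhaskara et al. (2023) obtained $3q$ by local search. In our terms, these are fund theorems for *uncorrelated* funds with $q$ exposures. Sparse portfolios share stocks and factors, so they are correlated, and the guarantee then weakens to a volatility factor $\sqrt{3q}$. Barycentric spanners give the factor $q$ with $q$ funds (Awerbuch and Kleinberg, 2008). Spectral spanners give $\sqrt q$ up to logarithms (Indyk et al., 2020). Geometric coresets give $1+\varepsilon$ with order $\varepsilon^{-(q-1)/2}$ funds (Agarwal et al., 2004). We obtain the factor one, under arbitrary correlation, with $\min\{q(q+1)/2,\,4q-1\}$ funds. To our knowledge, no bound depending only on $q$ was known for the factor one, even for $q=2$.

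Section 2 states the three-fund theorem. Section 3 treats factor investing and factor models, and Section 4 treats estimated moments. Section 5 concludes. All proofs are in the Appendix.

### Notation

We write $[p]=\{1,\dots,p\}$, $\iota$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm and $\|w\|_\Sigma^2=w'\Sigma w$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. Quadratic forms are identified with their matrices. A minimum over the empty set is $+\infty$.

## 2 Common Baskets

Excess returns on $p$ assets have mean $m$ and covariance matrix $\Sigma\succeq0$. Short sales are allowed. Besides variance, investors care about a vector of *exposures* $Cw\in\mathbb R^q$, where $C$ is a $q\times p$ matrix with first row $\iota'$. In a *Markowitz market*, $q=2$ and $C=(\iota,m)'$, so the exposures are cost and mean.

A *basket* is a set $B\subseteq[p]$. Its frontier is
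$$V_B(v)=\min\{w'\Sigma w:\ \operatorname{supp}(w)\subseteq B,\ Cw=v\},\qquad v\in\mathbb R^q. \tag{2.1}$$
Let $\mathcal A$ be a nonempty family of baskets. We say that $B$ *$\rho$-covers* $\mathcal A$ if $V_B\le\rho^2V_A$ for every $A\in\mathcal A$, and that it *covers* $\mathcal A$ if this holds with $\rho=1$.

When $\Sigma_{BB}$ is invertible, Lagrangian duality gives
$$V_B(v)=\sup_{a\in\mathbb R^q}\,(2a'v-a'M_Ba),\qquad M_B=C_B\Sigma_{BB}^{-1}C_B'. \tag{2.2}$$
Covering then means that $M_B\succeq M_A$ for all $A\in\mathcal A$.

Let $\rho_q(k,s)$ be the infimum of the numbers $\rho\ge1$ with the following property: in every market with $q$ exposures and $\Sigma\succ0$, some basket of at most $k$ assets $\rho$-covers all baskets of at most $s$ assets.

**Theorem 1 (Three funds).** *The following hold for Markowitz markets.*

*(a) Every finite list of portfolios contains at most three such that each portfolio on the list is matched by a linear combination of them with the same cost, the same mean and no larger variance.*

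*(b) Every family of baskets is covered by the union of at most three of its members.*

*(c) For all $k,s\ge1$,*
$$\rho_2(k,s)=\begin{cases}\infty,&k<2s,\\ 2,&2s\le k<3s,\\ 1,&k\ge3s.\end{cases}$$

Apply part (b) to all baskets of size $s$. The ordinary GMV, MWC and MRC formulas, evaluated on one set of $3s$ stocks, are then at least as good as their cardinality-constrained optima. This holds for every return target and every risk target. If returns are elliptical, equal mean and smaller variance are preferred under every concave utility (Chamberlain, 1983), so the same basket serves all risk-averse investors. Part (a) does not refer to sparsity: the list may come from any constraints at all.

The third fund is needed even if investors accept any mean above their target. Let $m=(1,2,3)'$ and
$$\Sigma=\operatorname{diag}(4,1,4)+6mm'. \tag{2.3}$$
The three assets have variances $10$, $25$ and $58$. For each of them, consider the best fully invested portfolio of the other two with at least the same mean. These have variances $14$, $26$ and $62$.

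Convexity of risk alone does not give such a theorem. Suppose that risk is mean absolute deviation, and that the funds have unit risk and fluctuate on disjoint events. A combination with coefficients $c_j$ then has risk $\sum_j|c_j|$. If the exposure vectors are distinct points of an open semicircle centered at the origin, no fund is matched by the others, however many there are.

## 3 Factor Investing

### 3.1 Many Exposures

Investors who also choose their loadings on factors, as in Merton (1973) and Fama (1996), have $q>2$. Tradable factors can simply be included among the assets. For integers $n\ge q$, define
$$\bar\rho(q,n)=\begin{cases}1,& n\ge\min\{q(q+1)/2,\ 4q-1\},\\[4pt] \min\Big\{q,\ \dfrac{\sqrt q}{\sqrt{n+1}-\sqrt q}\Big\},&\text{otherwise.}\end{cases}$$

**Theorem 2.** *The following hold for markets with $q$ exposures.*

*(a) Let $n\ge q$. Every finite list of portfolios contains at most $n$ such that each $w$ on the list is matched by a linear combination $y$ of them with $Cy=Cw$ and $\|y\|_\Sigma\le\bar\rho(q,n)\|w\|_\Sigma$.*

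*(b) Let $n\ge q$. Every family of baskets is $\bar\rho(q,n)$-covered by the union of at most $n$ of its members.*

*(c) Put $n=\lfloor k/s\rfloor$. If $n<q$, then $\rho_q(k,s)=\infty$. Otherwise*
$$\max\Big\{1,\frac{q}{n+1-q}\Big\}\le\rho_q(k,s)\le\bar\rho(q,n).$$

The two bounds in (c) differ by at most a factor of three for all $k$, $s$ and $q$. The smallest size that guarantees no loss lies between $(2q-1)s$ and $(4q-1)s$.

The proof uses two separate arguments. The bound $q(q+1)/2$ is topological. It uses only the facts that frontiers are quadratic and improve when funds are added, and it is in the spirit of Scarf (1967). Questions of a similar form arise in stable committee selection (Jiang et al., 2020). The bound $4q-1$ starts from a fixed point that replaces the design of Kiefer and Wolfowitz (1960) when errors are correlated. It then adapts the lower barrier of Batson et al. (2012). The factor $q$ in $\bar\rho$ is the known barycentric bound.

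The proof of part (a) allows any matrix $C$, so it also gives a result on experimental design with correlated errors (see Dette et al., 2013, for that problem).

**Corollary 1.** *Let $y_i=v_i'\beta+\varepsilon_i$ for $i\in[N]$, where $\beta\in\mathbb R^q$ and the errors have mean zero and an arbitrary known covariance matrix. There are at most $\min\{q(q+1)/2,4q-1\}$ observations from which every $v_i'\beta$ has a linear unbiased estimator with variance at most $\operatorname{Var}(y_i)$.*

### 3.2 Markets with Few Factors

The worst-case markets in Theorem 2 have a number of factors that grows with $s$. With few factors, a smaller basket suffices.

**Theorem 3.** *Let $\Sigma=\Gamma\Gamma'+\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$, where $\Gamma$ is $p\times K$ and all $\sigma_i>0$. Then some basket of at most*
$$q(s+K)+\frac{q(q+1)}2-1$$
*assets covers all baskets of at most $s$ assets. Even when $\Sigma=I$, as many as $qs$ assets may be needed.*

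In a Markowitz market the bound is $2(s+K+1)$, whatever the strength of the factors. For fixed $K$ and large $s$, the worst-case size of the common basket is therefore $2s+O(1)$.

## 4 Estimated Moments

### 4.1 Selection Procedure

Let $\widehat m$ and $\widehat\Sigma\succeq0$ be estimates in a Markowitz market with $\Sigma\succ0$. Let $\mathcal A$ be a family of baskets of size at most $s$, which may depend on the data. It can consist of all such baskets, or of the Lasso supports obtained for different objectives and penalties.

For risk tolerance $\tau\ge0$, define
$$\ell_\tau(w)=w'\Sigma w-2\tau m'w,\qquad \widehat\ell_\tau(w)=w'\widehat\Sigma w-2\tau\widehat m'w.$$
An investor's feasible set $\mathcal F$ is either $\{w:\iota'w=1\}$ or $\mathbb R^p$. The first choice gives GMV at $\tau=0$ and traces out the MWC portfolios as $\tau$ increases. The second gives MRC up to scale.

> **Algorithm 1: Common Basket**
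>
> 1. Find a union $B_1$ of at most three members of $\mathcal A$ that covers $\mathcal A$ in the market $(\widehat m,\widehat\Sigma)$.
> 2. Repeat Step 1 for the family $\{B_1\cup A:A\in\mathcal A\}$, and call the result $\widehat B$.
> 3. Give investor $(\tau,\mathcal F)$ the minimizer $\widehat w$ of $\widehat\ell_\tau$ among portfolios in $\mathcal F$ supported on $\widehat B$.

Theorem 1 guarantees that both searches succeed, and $|\widehat B|\le6s$. By (2.2), they require $O(|\mathcal A|^4)$ comparisons of $2\times2$ matrices. The cost is polynomial for a list of Lasso supports, but exponential in $s$ if $\mathcal A$ contains all baskets of size $s$.

### 4.2 Assumptions

**(A.1)** There is $\delta\le1/20$ such that, whenever $x$ and $y$ are supported on a common set of at most $7s$ assets,
$$|x'(\widehat\Sigma-\Sigma)y|\le\delta\|x\|_\Sigma\|y\|_\Sigma,\qquad |x'(\widehat m-m)|\le\delta\|x\|_\Sigma .$$

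**(A.2)** The returns $r_1,\dots,r_T$ are i.i.d., and for every $x$ the sub-Gaussian norm of $x'(r_t-m)$ is at most $\kappa\|x\|_\Sigma$.

### 4.3 Oracle Bound

**Theorem 4.** *(a) Under (A.1), for every investor $(\tau,\mathcal F)$ and every $w\in\mathcal F$ supported on a member of $\mathcal A$,*
$$\ell_\tau(\widehat w)\le\ell_\tau(w)+18\,\delta^2\,(\|w\|_\Sigma+\tau)^2 .$$

*(b) Under (A.2), the sample mean and covariance satisfy (A.1) with probability at least $1-\alpha$ and*
$$\delta^2=c\,\kappa^4\,\frac{s\log(ep/s)+\log(1/\alpha)}{T},$$
*provided that this number is at most $1/400$. Here $c$ is an absolute constant.*

The GMV investor's out-of-sample variance is thus at most $1+18\delta^2$ times the smallest variance available in $\mathcal A$. Let $\theta$ be the largest squared Sharpe Ratio available in $\mathcal A$. Taking $\tau=1$ and $w=\Sigma_{AA}^{-1}m_A$ shows that the MRC investor, on the same basket, obtains a squared Sharpe Ratio of at least $\theta-18\delta^2(1+\sqrt\theta)^2$.

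The theorem allows $p\gg T$. It needs no factor structure, no restricted eigenvalue condition, and no sparsity of the true weights or of a precision matrix.

The order $s\log(ep/s)/T$ cannot be improved, even for a single investor. For Gaussian returns with $\Sigma=I$, an $s$-sparse mean, $\tau=1$ and $\mathcal F=\mathbb R^p$, the excess loss is $\|\widehat w-m\|^2$, whose minimax risk has this order (Raskutti et al., 2011). For a single objective, fast rates of this kind are known from the star algorithm of Audibert (2007, 2010), whose midpoint argument we use in Step 2. What is new is that one selection works for all objectives.

## 5 Conclusion

Investors who disagree about the best $s$ stocks can always share a basket of $3s$ stocks without loss, and no smaller size is always enough. This justifies selecting stocks once and allocating afterwards, provided that the selection is made for the whole frontier. Two constants remain undetermined. For $q\ge3$, we locate the number of funds only between $2q-1$ and $\min\{q(q+1)/2,4q-1\}$. We also do not know whether $6s$ can be reduced in Theorem 4.

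## References

Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R. (2004). Approximating extent measures of points. *Journal of the ACM*, 51.

Ao, M., Li, Y., and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies*, 32.

Arvanitis, S., Scaillet, O., and Topaloglou, N. (2024). Sparse spanning portfolios and under-diversification with second-order stochastic dominance. Working paper.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, 20.

Audibert, J.-Y. (2010). PAC-Bayesian aggregation and multi-armed bandits. arXiv:1011.3396.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

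Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D., and Loris, I. (2009). Sparse and stable Markowitz portfolios. *PNAS*, 106.

Chamberlain, G. (1983). A characterization of the distributions that imply mean-variance utility functions. *Journal of Economic Theory*, 29.

Chang, T.-J., Meade, N., Beasley, J. E., and Sharaiha, Y. M. (2000). Heuristics for cardinality constrained portfolio optimisation. *Computers & Operations Research*, 27.

Dette, H., Pepelyshev, A., and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. *Annals of Statistics*, 41.

Fama, E. F. (1996). Multifactor portfolio efficiency and multifactor asset pricing. *Journal of Financial and Quantitative Analysis*, 31.

Foley, D. K. (1970). Lindahl's solution and the core of an economy with public goods. *Econometrica*, 38.

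Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*, 99.

Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, 17.

Huberman, G. and Kandel, S. (1987). Mean-variance spanning. *Journal of Finance*, 42.

Indyk, P., Mahabadi, S., Oveis Gharan, S., and Rezaei, A. (2020). Composable core-sets for determinant maximization problems via spectral spanners. *SODA*.

Jiang, Z., Munagala, K., and Wang, K. (2020). Approximately stable committee selection. *STOC*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Merton, R. C. (1972). An analytic derivation of the efficient portfolio frontier. *Journal of Financial and Quantitative Analysis*, 7.

Merton, R. C. (1973). An intertemporal capital asset pricing model. *Econometrica*, 41.

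Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57.

Scarf, H. E. (1967). The core of an $N$ person game. *Econometrica*, 35.

Seregina, E. (2020). A basket half full: sparse portfolios. arXiv:2011.04278.

Uematsu, Y. and Tanaka, S. (2026). Post-screening portfolio selection. arXiv:2604.17593.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix

Theorem 1 is the case $q=2$ of Theorem 2, since $\bar\rho(2,2)=2$ and $\bar\rho(2,3)=1$. Several arguments below produce a subset of a fixed finite set for each value of an auxiliary parameter. When the parameter tends to its limit, we pass to a sequence along which this subset is constant.

### A.1 Lemmas for Theorems 1–2

Fix pairs $(x_i,v_i)\in\mathbb R^p\times\mathbb R^q$, $i\in[N]$. For $J\subseteq[N]$, put
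$$W_J(v)=\min\Big\{\Big\|\sum_{j\in J}c_jx_j\Big\|^2:\ \sum_{j\in J}c_jv_j=v\Big\}.$$
Call $(a,g)\in\mathbb R^q\times\mathbb R^p$ a *$J$-certificate* if $a'v_j=g'x_j$ for all $j\in J$. The first lemma is the standard duality behind the bounds of Hansen and Jagannathan (1991).

**Lemma 1.** *$W_J(v)=\sup\,(2a'v-\|g\|^2)$, where the supremum is over $J$-certificates.*

*Proof.* If $c$ is feasible and $y=\sum c_jx_j$, then $2a'v-\|g\|^2=2g'y-\|g\|^2\le\|y\|^2$.

If no $c$ is feasible, take $g=0$ and $a$ orthogonal to all $v_j$, $j\in J$, with $a'v\to\infty$. Otherwise, the minimizing $y$ is orthogonal to $\sum c_jx_j$ whenever $\sum c_jv_j=0$. Hence some $a$ satisfies $a'v_j=y'x_j$ for all $j\in J$, and the certificate $(a,y)$ has value $\|y\|^2$. ∎

**Lemma 2.** *Let $f_1,\dots,f_N$ be linear functionals on $\mathbb R^D$ that all equal one at some point $e$, and let $u_1,\dots,u_N\in\mathbb R$. Suppose that each nonempty $J\subseteq[N]$ is assigned a point $z_J\in\mathbb R^D$ such that*

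*(i) $f_i(z_J)\le u_i$ whenever $i\in J$;*

*(ii) $f_i(z_{J'})\le f_i(z_J)$ for all $i$ whenever $J\subseteq J'$.*

*Then some $J$ with $|J|\le D$ satisfies $f_i(z_J)\le u_i$ for all $i\in[N]$.*

*Proof.* It suffices to prove the claim after arbitrarily small increases of the $u_i$. We may therefore assume that no $D+1$ of the equations $f_i(z)=u_i$ have a common solution. Define
$$\Delta(z)=\max_i\,(f_i(z)-u_i),\qquad\gamma_i(z)=\Delta(z)-f_i(z)+u_i,\qquad J_t(z)=\{i:\gamma_i(z)\le t\}.$$
The sets $J_t(z)$ are nonempty and increase with $t\ge0$. If $i\in J_0(z)$, then $f_i(z-\Delta(z)e)=u_i$. Hence $|J_0(z)|\le D$.

Let $Z$ be the convex hull of the points $z_J$. By compactness, there is $\eta>0$ with $|J_\eta(z)|\le D$ for all $z\in Z$. Define $F:Z\to Z$ by
$$F(z)=\frac1\eta\int_0^\eta z_{J_t(z)}\,dt .$$
The sets $J_t(z)$ and $J_t(z')$ differ only for $t$ in a set of measure at most $\sum_i|\gamma_i(z)-\gamma_i(z')|$. So $F$ is continuous, and Brouwer's theorem gives a fixed point $z^*$.

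Take $i\in J_0(z^*)$. This index belongs to every $J_t(z^*)$, so (i) gives $f_i(z^*)=f_i(F(z^*))\le u_i$. Since $i$ attains the maximum in $\Delta(z^*)$, we have $\Delta(z^*)\le0$.

Finally, let $J=J_\eta(z^*)$. By (ii), every $j\in[N]$ satisfies $f_j(z_J)\le f_j(F(z^*))=f_j(z^*)\le u_j$. ∎

The next lemma is a form of the lower barrier argument of Batson et al. (2012), in which each step restricts to a hyperplane.

**Lemma 3.** *Let $R$ be a quadratic form on a finite-dimensional space, let $\phi_1,\dots,\phi_N$ be linear functionals, and put $\Phi=\sum_j\phi_j^2$. Suppose that $R+\Phi\succ0$ and that, for an integer $n\ge0$,*
$$\operatorname{tr}[\Phi(R+\Phi)^{-1}]<n+1 .$$
*Then there is $J$ with $|J|\le n$ such that $R\ge0$ on $\bigcap_{j\in J}\ker\phi_j$.*

*Proof.* We use induction on $n$. If $n=0$ or $\Phi=0$, then $\Phi\preceq R+\Phi$, and $J=\emptyset$ works.

Otherwise, let $y_l\in[0,n+1)$ be the eigenvalues of $\Phi(R+\Phi)^{-1}$. Put $\widetilde\phi_j=\sqrt{n/(n+1)}\,\phi_j$ and $\widetilde\Phi=\sum_j\widetilde\phi_j^2$. Then
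$$R+\widetilde\Phi=R+\Phi-\Phi/(n+1)\succ0 .$$
Choose coordinates in which $R+\widetilde\Phi=I$. The eigenvalues of $\widetilde\Phi$ are $z_l=ny_l/(n+1-y_l)$, and they satisfy
$$\sum_l\frac{z_l}{n+z_l}=\sum_l\frac{y_l}{n+1}<1 .$$
Write $Z_1=\sum z_l>0$ and $Z_2=\sum z_l^2$. By Cauchy–Schwarz,
$$Z_1^2\le\sum_l\frac{z_l}{n+z_l}\ \sum_lz_l(n+z_l)<nZ_1+Z_2 .$$

Regard the $\widetilde\phi_j$ as vectors. Then $\sum_j\|\widetilde\phi_j\|^2=Z_1$ and $\sum_j\widetilde\phi_j'\widetilde\Phi\widetilde\phi_j=Z_2$. So some nonzero $\widetilde\phi_j$ has Rayleigh quotient at least $Z_2/Z_1$. The restriction of $\widetilde\Phi$ to $\ker\phi_j$ therefore has trace at most $Z_1-Z_2/Z_1<n$. Apply the induction hypothesis to $R$ and $\widetilde\phi_1,\dots,\widetilde\phi_N$ on this hyperplane, and add $j$ to the resulting set. ∎

### A.2 Proof of Theorem 2: Upper Bounds

Given portfolios $w_1,\dots,w_N$, put $x_i=\Sigma^{1/2}w_i$ and $v_i=Cw_i$. For part (a) we need $J$ with $|J|\le n$ and
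$$W_J(v_i)\le\rho^2\|x_i\|^2\quad\text{for all }i, \tag{A.1}$$
where $\rho=\bar\rho(q,n)$. Pairs with $v_i=0$ can be discarded. Since $\bar\rho$ is nondecreasing in $q$, we may also assume that the $v_i$ span $\mathbb R^q$. The following three cases together give $\bar\rho$.

**Case 1: $n=q(q+1)/2$ and $\rho=1$.** Rescale each pair so that $\|v_i\|=1$. For $\Lambda>0$, define
$$Q_J(v)=\min_c\Big\{\Big\|\sum_{j\in J}c_jx_j\Big\|^2+\Lambda\Big\|v-\sum_{j\in J}c_jv_j\Big\|^2\Big\}.$$
This is a quadratic form in $v$. It decreases as $J$ grows, and $Q_J(v_i)\le\|x_i\|^2$ for $i\in J$.

Apply Lemma 2 in the space of symmetric $q\times q$ matrices, with $z_J=Q_J$, $f_i(z)=v_i'zv_i$, $e=I$ and $u_i=\|x_i\|^2$. We obtain $J$ with $|J|\le q(q+1)/2$ and $Q_J(v_i)\le\|x_i\|^2$ for all $i$.

Let $(a,g)$ be a $J$-certificate, and write $y=\sum c_jx_j$ and $b=\sum c_jv_j$. Since $g'y=a'b$,
$$\|y\|^2+\Lambda\|v-b\|^2\ \ge\ 2g'y-\|g\|^2+2a'(v-b)-\frac{\|a\|^2}\Lambda\ =\ 2a'v-\|g\|^2-\frac{\|a\|^2}\Lambda .$$
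Letting $\Lambda\to\infty$ and using Lemma 1 gives (A.1).

**Case 2: $n=q$ and $\rho=q$.** Among the vectors $v_i/(\|x_i\|+\varepsilon)$, choose $q$ with the largest absolute determinant. By Cramer's rule, they represent the others with coefficients in $[-1,1]$. The triangle inequality gives $W_J(v_i)\le q^2(\|x_i\|+\varepsilon)^2$. Let $\varepsilon\to0$.

**Case 3: $\rho\ge1$ and $n+1\ge q(1+1/\rho)^2$.** This includes $\rho=1$ with $n=4q-1$, and $\rho=\sqrt q/(\sqrt{n+1}-\sqrt q)$ for smaller $n$.

*Step 1: a fixed point.* Fix $\varepsilon\in(0,1)$. For a strictly positive probability vector $\mu$, regress the $x_i$ on the $v_i$ with weights $\mu_i$:
$$X=\sum_i\mu_iv_iv_i',\qquad L=\sum_i\mu_ix_iv_i'X^{-1},\qquad e_i=x_i-Lv_i,\qquad t=\varepsilon+\frac1q\sum_i\mu_i\|e_i\|^2 .$$
Define the continuous functions
$$\psi_i(\mu)=\|Lv_i\|^2+t\,v_i'X^{-1}v_i-\|x_i\|^2 .$$
We have $\sum\mu_ie_iv_i'=0$ and $\sum\mu_iv_i'X^{-1}v_i=q$. It follows that $\sum\mu_i\psi_i(\mu)=q\varepsilon$.

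For a probability vector $\nu$, let $\mu(\nu)=(1-\varepsilon)\nu+\varepsilon\iota/N$. Map $\nu$ to the set of probability vectors supported on the maximizers of $i\mapsto\psi_i(\mu(\nu))$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At that point,
$$(1-\varepsilon)\max_i\psi_i+\frac\varepsilon N\sum_i\psi_i=q\varepsilon .$$
Since $\psi_i\ge-\|x_i\|^2$, we conclude that for all $i$,
$$\|Lv_i\|^2+t\,v_i'X^{-1}v_i\le\|x_i\|^2+\varepsilon',\qquad\varepsilon'=\frac{\varepsilon\,(q+\max_j\|x_j\|^2)}{1-\varepsilon}. \tag{A.2}$$

Put $\lambda_i=\mu_i(1+\rho)/(\rho^2t)$ and $E=\sum_i\lambda_ie_ie_i'$. Change coordinates in $\mathbb R^q$ so that $\sum_i\lambda_iv_iv_i'=I$. This leaves $Lv_i$, $v_i'X^{-1}v_i$ and $W_J(v_i)$ unchanged. Then (A.2) and the definition of $t$ give
$$\rho^2\|Lv_i\|^2+(1+\rho)\|v_i\|^2\le\rho^2(\|x_i\|^2+\varepsilon'),\qquad\operatorname{tr}E<\frac{q(1+\rho)}{\rho^2}. \tag{A.3}$$

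*Step 2: a trace bound.* On triples $(a,g,v)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^q$, define
$$R=\|g\|^2-2a'v+\rho^2\|Lv\|^2+(1+\rho)\|v\|^2,\qquad\phi_j=\sqrt{\lambda_j}\,(a'v_j-g'x_j).$$
Because $\sum\lambda_je_jv_j'=0$,
$$\Phi=\sum_j\phi_j^2=\|a-L'g\|^2+g'Eg .$$
Let $G=(I+E)^{-1}$, and pass to the variables $d=a-L'g-v$, $h=g-GLv$ and $v$. Completing squares gives
$$R+\Phi=\|d\|^2+h'G^{-1}h+v'Pv,\qquad P=\rho I+L'(\rho^2I-G)L,$$
$$\Phi=\|d+v\|^2+(h+GLv)'E(h+GLv).$$
Thus $R+\Phi$ is positive definite and block diagonal, and
$$\operatorname{tr}[\Phi(R+\Phi)^{-1}]=q+\operatorname{tr}(EG)+\operatorname{tr}\big[(I+L'GEGL)P^{-1}\big].$$
Now $GEG=G-G^2\preceq I-G$, and $\rho(I-G)\preceq\rho^2I-G$ because $\rho\ge1$. Hence $I+L'GEGL\preceq P/\rho$. Using $\operatorname{tr}(EG)\le\operatorname{tr}E$ and (A.3), we obtain
$$\operatorname{tr}[\Phi(R+\Phi)^{-1}]<q+\frac{q(1+\rho)}{\rho^2}+\frac q\rho=q\Big(1+\frac1\rho\Big)^2\le n+1 .$$

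*Step 3: selection.* Lemma 3 gives $J$ with $|J|\le n$ such that $R(a,g,v)\ge0$ for every $J$-certificate $(a,g)$ and every $v$. Take $v=v_i$. By (A.3),
$$2a'v_i-\|g\|^2\le\rho^2(\|x_i\|^2+\varepsilon').$$
Lemma 1 and the limit $\varepsilon\to0$ give (A.1). This proves part (a).

**Baskets.** Take a sequence that is dense in the set of portfolios supported on members of $\mathcal A$, and apply part (a) to its first $N$ terms. The selected portfolios are supported on a union of at most $n$ members. Some union $B$ occurs for infinitely many $N$. Then $V_B(Cw)\le\bar\rho^2\|w\|_\Sigma^2$ for every term of the sequence.

The function $V_B$ is a quadratic form on a subspace and is infinite elsewhere, so it is lower semicontinuous. The inequality therefore extends to the closure of the sequence. This proves part (b) and the upper bound in part (c). ∎

### A.3 Proof of Theorem 2: Lower Bound

Let $n=\lfloor k/s\rfloor$, $N=\max\{n+1,q\}$ and $h=q/N$, so that $k<Ns$. By the Schur–Horn theorem, there is an $N\times N$ orthogonal projection $H$ of rank $q$ whose diagonal entries all equal $h$. Write $H_{ij}=v_i'v_j$ with $v_i\in\mathbb R^q$, and let $x_i$ be the $i$th column of $I-H$.

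Then $\|x_i\|^2=1-h$, and $x_i'x_j=-v_i'v_j$ for $j\ne i$. Hence $(\zeta v_i,-\zeta x_i)$ is a certificate for $[N]\setminus\{i\}$ for every real $\zeta$. Its value at $v_i$ is $2\zeta h-\zeta^2(1-h)$. If $N=q$, this value is unbounded in $\zeta$. If $N>q$, its maximum is
$$\frac{h^2}{1-h}=\Big(\frac q{N-q}\Big)^2\|x_i\|^2. \tag{A.4}$$

Choose coordinates in $\mathbb R^q$ in which no $v_i$ has first coordinate zero, and divide each pair $(x_i,v_i)$ by that coordinate. After the certificates are transformed accordingly, the ratio of their value to $\|x_i\|^2$ is unchanged. Each $v_i$ now has cost one.

Form a market with $Ns$ assets $(i,l)$, where $i\in[N]$ and $l\in[s]$. Asset $(i,l)$ has exposure $v_i$. With $c_i=\sum_lw_{il}$, define $\Sigma\succ0$ by
$$w'\Sigma w=\Big\|\sum_ic_ix_i\Big\|^2+\Lambda\sum_{i,l}\Big(w_{il}-\frac{c_i}s\Big)^2+\frac{\|w\|^2}\Lambda .$$
The equally weighted portfolio on block $i$ holds $s$ assets. It has exposure $v_i$ and variance $\|x_i\|^2+1/(s\Lambda)$.

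A basket $B$ of at most $k$ assets omits an asset from some block $i$. Let $(a,g)$ be the above certificate for $[N]\setminus\{i\}$, and put $b=g'x_i-a'v_i$. If $w$ is supported on $B$ and $Cw=v_i$, then $g'\sum_jc_jx_j=a'v_i+bc_i$. The omitted asset contributes $\Lambda c_i^2/s^2$ to the variance. Therefore
$$w'\Sigma w\ \ge\ 2a'v_i+2bc_i-\|g\|^2+\frac{\Lambda c_i^2}{s^2}\ \ge\ 2a'v_i-\|g\|^2-\frac{b^2s^2}\Lambda .$$
Let $\Lambda\to\infty$. If $n\ge q$, (A.4) gives $\rho_q(k,s)\ge q/(n+1-q)$. If $n<q$, the certificate values are unbounded, so $\rho_q(k,s)=\infty$. ∎

### A.4 Proof of Theorem 3

Rescale positions so that all $\sigma_i=1$. Let $v_i$ be the columns of $C$ and $b_i'$ the rows of $\Gamma$. For $z\in[0,1]^p$, define $M(z)$ by
$$a'M(z)a=\min_{y\in\mathbb R^K}\Big\{\|y\|^2+\sum_iz_i(a'v_i-y'b_i)^2\Big\}.$$
This matrix increases with $z$. By the Woodbury formula, it equals $M_A$ when $z$ is the indicator of $A$.

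The minimizer is $y=Ya$, where $Y$ depends continuously on $z$. Put $u_i=v_i-Y'b_i$. The first-order condition, the minimum value, and the use of $Ya$ as a trial point for $A$ give, respectively,
$$Y=\sum_iz_ib_iu_i',\qquad M(z)=Y'Y+\sum_iz_iu_iu_i',\qquad M_A\preceq Y'Y+\sum_{i\in A}u_iu_i'. \tag{A.5}$$

*Step 1: a fractional basket.* The construction is a matrix version of Lindahl pricing (Foley, 1970). Fix $\varepsilon>0$. For $\xi\in[0,2]^p$, set
$$z_i=\min\{\xi_i,1\},\qquad\theta_i=\min\{2-\xi_i,1\},\qquad S=\varepsilon I+\sum_iz_i\theta_iu_iu_i',\qquad\pi_i=\theta_iu_i'S^{-1}u_i .$$
Map each $\xi_i$ to the projection of $\xi_i+\pi_i-1/s$ onto $[0,2]$. This continuous map has a fixed point.

At the fixed point $\xi_i<2$, since $\xi_i=2$ would give $\pi_i=0$. Hence $\pi_i\le1/s$ for all $i$, with equality if $z_i>0$. It follows that
$$\sum_iz_i=s\sum_iz_i\pi_i=s\,(q-\varepsilon\operatorname{tr}S^{-1})<qs .$$
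Moreover, $\theta_iu_iu_i'\preceq\pi_iS\preceq S/s$ and $1-\theta_i=z_i(1-\theta_i)$. So for $|A|\le s$,
$$\sum_{i\in A}u_iu_i'\preceq S+\sum_iz_i(1-\theta_i)u_iu_i'=\varepsilon I+\sum_iz_iu_iu_i' .$$
By (A.5), $M_A\preceq M(z)+\varepsilon I$.

*Step 2: rounding.* Keep $Y$ and the $u_i$ fixed. Consider the polytope of all $\widetilde z\in[0,1]^p$ with
$$\sum_i\widetilde z_ib_iu_i'=Y,\qquad\sum_i\widetilde z_iu_iu_i'=\sum_iz_iu_iu_i' .$$
It contains $z$. At each of its points $Y$ satisfies the first-order condition, so $M(\widetilde z)=M(z)$.

Choose a vertex that minimizes $\sum_i\widetilde z_i$. It has at most $qK+q(q+1)/2$ fractional coordinates, and at most $qs-1$ coordinates equal to one. Its support $B$ therefore has the stated size, and $M_B\succeq M(z)\succeq M_A-\varepsilon I$ for all $|A|\le s$. Let $\varepsilon\to0$ and use (2.2).

For the last claim, take $\Sigma=I$ and $q$ blocks of $s$ assets. Let exposures be equal within each block and linearly independent across blocks. The equally weighted portfolio on a block has variance $1/s$, and matching it requires all $s$ assets of that block. ∎

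### A.5 Proof of Theorem 4

(a) Let $w\in\mathcal F$ be supported on $A\in\mathcal A$, and put $\gamma=\widehat\ell_\tau(w)-\widehat\ell_\tau(\widehat w)$. By Step 1 of the algorithm, some $y$ supported on $B_1$ has the same cost and estimated mean as $w$, and no larger estimated variance. Thus $y\in\mathcal F$ and $\widehat\ell_\tau(y)\le\widehat\ell_\tau(w)$.

The midpoint of $w$ and $y$ is supported on $B_1\cup A$. By Step 2, it is matched in the same way by a portfolio on $\widehat B$. Hence
$$\widehat\ell_\tau(\widehat w)\le\widehat\ell_\tau\Big(\frac{w+y}2\Big)\le\widehat\ell_\tau(w)-\frac14\|w-y\|_{\widehat\Sigma}^2 .$$
Also, $\widehat w$ minimizes $\widehat\ell_\tau$ over an affine set that contains $y$, so
$$\|y-\widehat w\|_{\widehat\Sigma}^2=\widehat\ell_\tau(y)-\widehat\ell_\tau(\widehat w)\le\gamma .$$
Put $\Delta=\widehat w-w$. The triangle inequality gives $\|\Delta\|_{\widehat\Sigma}\le3\sqrt\gamma$.

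Both $w$ and $\Delta$ are supported on $\widehat B\cup A$, which has at most $7s$ elements. By Assumption (A.1),
$$\begin{aligned}\ell_\tau(\widehat w)-\ell_\tau(w)&=-\gamma+\Delta'(\Sigma-\widehat\Sigma)\Delta+2\Delta'(\Sigma-\widehat\Sigma)w+2\tau\Delta'(\widehat m-m)\\&\le-\frac{1-10\delta}9\|\Delta\|_\Sigma^2+2\delta(\|w\|_\Sigma+\tau)\|\Delta\|_\Sigma .\end{aligned}$$
Since $(1-10\delta)/9\ge1/18$, maximizing over $\|\Delta\|_\Sigma$ gives the claim.

(b) Fix a set $S$ of $d=\min\{7s,p\}$ assets. The vectors $z_t=\Sigma_{SS}^{-1/2}(r_t-m)_S$ are independent, centered and isotropic, with sub-Gaussian norm at most $\kappa$. Put $\eta=c_0(\sqrt d+u)/\sqrt T$, where $c_0$ is a large absolute constant. By Theorem 4.6.1 of Vershynin (2018), with probability at least $1-2e^{-u^2}$,
$$\Big\|\frac1T\sum_tz_tz_t'-I\Big\|_{\mathrm{op}}\le\kappa^2\max\{\eta,\eta^2\}.$$
Hoeffding's inequality on a $1/2$-net of the unit sphere gives $\|\bar z\|\le\kappa\eta$ with the same probability. Centering at $\bar z$ changes the second-moment matrix by $\|\bar z\|^2$ in operator norm.

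There are at most $(ep/s)^{7s}$ sets $S$. A union bound with $u^2=7s\log(ep/s)+\log(4/\alpha)$ proves the claim, since $\kappa$ is bounded below by an absolute constant and the proviso ensures $\eta\le1$ for $c$ large enough. ∎
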